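# Accelerated Training on Volatile Instances: A Square-Root Law for Gradient Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wang, Joshi and Joe-Wong bounded the error of distributed SGD when preemptions change the number of active workers. Their assumptions allow biased gradients, and their iteration count is linear in the condition number $\kappa$ however many workers are rented. We ask how far this count can be lowered under the same assumptions. For a small relative bias $\delta$, we give a randomized method that reduces the error by a constant factor in $O(\kappa^{1/2+O(\sqrt\delta)})$ expected iterations, given enough workers. It uses $O(\kappa^{1/2+O(\delta^{1/4})})$ expected gradient queries in total. We also prove that every randomized method, with any number of workers, needs $\Omega(\kappa^{1/2+\Omega(\sqrt{\delta/\ln(2/\delta)})})$ iterations. The optimal exponent therefore exceeds $1/2$ by order $\sqrt\delta$, up to a factor $\sqrt{\ln(2/\delta)}$. In particular, Nesterov's $O(\sqrt\kappa)$ count is attainable if $\delta=O(1/\ln^2\kappa)$, and only if $\delta=O(\ln\ln\kappa/\ln^2\kappa)$.

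## I. Introduction

Preemptible cloud instances make it cheap to compute many gradients at once. They do not by themselves shorten the sequence of synchronized iterations that a training job must complete. For a job with a deadline, the length of this sequence is the limiting resource.

Zhang et al. [1] analyzed synchronous SGD with a random number $y_j$ of active workers in iteration $j$. Their objective $G$ is $L$-smooth and $c$-strongly convex. Their gradients obey the moment conditions of Bottou, Curtis and Nocedal [2], with constants $\mu,\mu_G,M,M_G$ that we recall in Section III. Normalizing $G^*=0$, Theorem 1 of [1] states that a step size $\alpha<\mu/(LM_G)$ gives

$$\mathbb E[G(w_J)]\le(1-\alpha c\mu)^JG(w_0)+\frac{\alpha^2LM}{2}\sum_{j=1}^J(1-\alpha c\mu)^{J-j}\,\mathbb E[1/y_j].$$

Write $\kappa=L/c$ and suppose $\mathbb E[1/y_j]\le\chi$. This bound reaches error $\epsilon$ after

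$$O\!\left(\kappa\left(\frac{M_G}{\mu^2}+\frac{\chi M}{c\mu^2\epsilon}\right)\ln\frac{G(w_0)-G^*}{\epsilon}\right)\tag{1}$$

iterations. More workers reduce $\chi$, but leave the first term unchanged.

One would like to replace $\kappa$ by $\sqrt\kappa$. The obstacle is that the mean gradient may deviate from $\nabla G$ by an angle whose sine is $\delta=\sqrt{1-\mu^2/\mu_G^2}$. Averaging over workers does not remove this bias, and momentum accumulates it. We determine its effect on the exponent of $\kappa$ through three results.

1. *A faster method under the same assumptions (Section III).* For small $\delta$, we replace the factor $\kappa$ in (1) by $\kappa^{1/2+O(\sqrt\delta)}$ in the worker-independent term, and by $\kappa^{1/2+O(\delta^{1/4})}$ in the term proportional to $\chi$.
2. *A nearly matching lower bound (Section IV).* No method has a worker-independent exponent below $1/2+\Omega(\sqrt{\delta/\ln(2/\delta)})$, even without sampling noise.
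3. *The tolerable bias and the number of instances (Section V).* We locate the largest bias compatible with full acceleration, up to a factor $\ln\ln\kappa$. We also give a sufficient number of preemptible instances.

## II. Related Work

**Training with changing resources.** For unbiased gradients, accelerated stochastic methods are classical [3], [4]. Tyurin [5] gives time complexities under arbitrary worker availability. We use the device from [5], [6] of collecting a fixed batch from whichever workers are available. These guarantees assume unbiased gradients, so they do not cover the hypotheses of [1].

**Relative gradient errors.** The condition $\|g-\nabla G\|\le\delta\|\nabla G\|$ goes back to Polyak [7]. Kornilov et al. [8] retain acceleration for $\delta\lesssim\kappa^{-1/2}$. Vasin et al. [9] obtain $\sqrt\kappa+\delta\kappa$ iterations, up to logarithms, for $\delta\le1/3$. For smooth convex problems with initial distance $R$, Tyurin et al. [10] report acceleration for $\delta\lesssim(LR^2/\epsilon)^{-1/4}$. These methods are sequential, and their tolerated error is polynomially small. Using randomization and parallel queries, we tolerate $\delta\asymp\ln^{-2}\kappa$. Vasin and Gasnikov [11] study lower bounds by potential theory, and describe the optimal joint dependence on $\delta$ and $\kappa$ as unresolved.

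**Techniques.** Our upper bound combines Nesterov's estimate sequences [3] with randomized multilevel estimation [12], which was applied to convex optimization in [13]. Our lower bound uses smoothed maxima [14] and randomly rotated zero-chains [15], [16]. The added ingredients are the recursive correction in Section III-B and the multiscale chain in Lemma 3.

## III. Error and Runtime Analysis with Volatile Workers

### A. Model

**Assumption 1 (Smoothness and convexity).** The function $G:\mathbb R^d\to\mathbb R$ is $L$-smooth and $c$-strongly convex, with minimum $G^*=G(w^*)$.

**Assumption 2 (Moments).** A worker given $w$ returns an independent sample $g(w)$ whose law depends only on $w$. For constants $\mu_G\ge\mu>0$ and $M,M_V\ge0$, with $M_G=M_V+\mu_G^2$,

$$\langle\nabla G(w),\mathbb Eg(w)\rangle\ge\mu\|\nabla G(w)\|^2,\qquad\|\mathbb Eg(w)\|\le\mu_G\|\nabla G(w)\|,$$

$$\mathbb E\|g(w)\|^2\le M+M_G\|\nabla G(w)\|^2 .$$

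In iteration $j$, each of $y_j\ge1$ active workers evaluates one gradient. The server may send different points to different workers. The sequence $(y_j)$ is independent of the samples and of the server's coins, and

$$\mathbb E[1/y_j\mid y_1,\dots,y_{j-1}]\le\chi .$$

Throughout, $\delta=\sqrt{1-\mu^2/\mu_G^2}$. The symbols $C,c_0,\delta_0$ denote positive universal constants, which may change between statements.

Fix an integer $B\ge1$ and a number $\bar\delta\in(0,\delta_0]$ with

$$\bar\delta^2\ge\delta^2+\frac{M_V}{\mu_G^2B}.\tag{2}$$

A *query* at $w$ averages $B$ worker gradients at $w$ and divides the result by $\mu$. A *round* is a set of queries issued together.

### B. The Training Method

Set

$$\lambda=2^{20}\sqrt{\bar\delta},\qquad H=\lceil\log_2(2^{58}/\lambda^3)\rceil,\qquad p=2^{21-H},\qquad \xi=\frac1{2(1-\lambda)} .$$

For $i\ge0$ let $\lambda_i=\max\{\lambda,\frac12(\frac34)^i\}$. Let $\xi_i=1$ for $i<H$, and $\xi_i=\xi$ otherwise. Given $Q>0$, put $\Phi_0=1$, $\eta_0=\omega_0=Q$, and

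$$\Phi_{i+1}=\frac{\Phi_i}{1+\lambda_{i+1}},\qquad\eta_{i+1}=\frac{\eta_i}{4(1-\lambda_{i+1})},\qquad\omega_{i+1}=\frac{\xi_i\omega_i}2,\qquad a_i=\lambda_i\Phi_i .$$

The procedure $\mathrm{Run}(Q,x,z)$ traverses a complete binary tree. Its depth $k$ is the first $i$ with $4\eta_i/\Phi_i\le1/L$. Each node receives two points $(x,z)$ and defines a point $x^+$ and two vectors $\hat g,h$. The run returns the root's $x^+$ and $\hat g$. A bar denotes the average over a node's two children.

**At a leaf,** query the point $w=(1-\lambda_k)x+\lambda_kz$ and call the reply $g$. Set $x^+=w-(4\eta_k/\Phi_k)g$ and $\hat g=h=g$.

**At an internal node of depth $i$,** proceed as follows.

1. Put $z^\circ=x+\frac{a_i}{2a_{i+1}}(z-x)$, and run child 1 on $(x,z^\circ)$.
2. Run child 2 on $\big(x_1^+,\ z^\circ-\frac{\eta_i}{2a_{i+1}}\hat g_1\big)$.
3. Set $x^+=(\Phi_{i+1}x_2^++a_{i+1}x_1^+)/\Phi_i$.
4. If $i<H$, put $\Delta=0$. Otherwise, let $\Delta$ be the vector returned by the *side run* $\mathrm{Run}(\omega_i/(2a_i),x,z)$, in which $\bar h$ is subtracted from every reply.
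5. Toss an independent coin $\beta\sim\mathrm{Bernoulli}(p)$ and set

$$h=\bar h+(1-\xi_i)\Delta,\qquad\hat g=\bar{\hat g}+(1-\xi_i)\frac\beta p\Delta .$$

Side runs are executed only when needed. When a coin at depth $i\ge H$ equals one, the server executes the missing side runs of that node and its descendants. It works upward through the levels, running all side runs of one level in parallel. The outputs have the same law as in the *full execution*, which carries out every side run.

An *epoch* replaces the current point $w$ by the point returned by $\mathrm{Run}(2/c,w,w)$.

Steps 1–3 provide acceleration: doubling the number of queries nearly quadruples the step. However, an average of gradients can be much shorter than its terms while their errors fail to cancel. A side run seeks points whose gradients are close to that short average, where a relative error is small in absolute size. The resulting correction is small enough to be sampled rarely.

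### C. Error Convergence

**Theorem 1 (Error and Iteration Bound).** *Under Assumptions 1–2 and (2), the point $w_S$ obtained after $S$ epochs satisfies*

$$\mathbb E[G(w_S)-G^*]\le\left(\tfrac34\right)^S\big(G(w_0)-G^*\big)+\frac{CM}{c\mu_G^2B}.$$

*The number $J$ of iterations used satisfies*

$$\mathbb E[J]\le CS\left(\kappa^{\frac12+C\sqrt{\bar\delta}}+\chi B\,\kappa^{\frac12+C\bar\delta^{1/4}}\right).$$

*The expected number of worker gradients is at most $CSB\kappa^{1/2+C\bar\delta^{1/4}}$.*

All proofs are in the Appendix. The error bound rests on an inequality that holds for arbitrary gradient errors.

Consider a full execution on a function $f$. Give each node a probability distribution on its queries. A leaf uses its single query. An internal node mixes its two children and its side run with weights $\xi_i/2$, $\xi_i/2$ and $1-\xi_i$, adding $\bar h$ back to the side run's replies. These weights are deterministic.

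Let $\ell$, $g$ and $e$ be the corresponding averages of the tangent planes of $f$, the replies, and the errors (reply minus gradient). Then $\ell\le f$, and $\ell$ has slope $u=g-e$. Define

$$\mathcal V=\operatorname{Var}(\text{errors})-\bar\delta^2\operatorname{Var}(\text{replies}),$$

where $\operatorname{Var}$ is the weighted mean squared distance from the weighted average.

**Lemma 1 (One Run).** *Let $f$ be convex and $L$-smooth. Let the replies be independent samples whose laws depend only on the query and whose second moments grow at most quadratically. With $A=2^{14}$, the root of $\mathrm{Run}(Q,x,z)$ satisfies $\mathbb E[\hat g-g]=0$ and*

$$\mathbb E\left[f(x^+)-\tfrac12f(x)-\tfrac12\ell(z)\right]\le Q\,\mathbb E\left[A\mathcal V+\tfrac A8\|e\|^2-\|\hat g\|^2-A\|\hat g-g\|^2\right].\tag{3}$$

The quantity $\mathcal V$ is unchanged when a fixed vector is subtracted from the replies or from the errors. This allows (3) to be applied to side runs without the constants growing with the recursion.

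### D. Runtime Analysis

**Lemma 2 (Rounds and Queries).** *The side runs of a run of depth $k$ have depth less than $k$. In expectation, such a run uses at most $2(2+2\lambda)^k$ rounds and $2(2+2\sqrt\lambda)^k$ queries. For an epoch, $k\le1+\log_r(192\kappa)$, where $r=4(1-\lambda)/(1+\lambda)$.*

## IV. A Lower Bound for Any Number of Workers

An algorithm may now choose its queries, stopping time and output from all earlier replies and private randomness. It starts at $w_0=0$.

**Theorem 2 (Necessary Iterations).** *Let $\kappa\ge13$, $0<\delta<1$ and $n\ge1$. In sufficiently high dimension the following holds. Suppose an algorithm uses at most $n$ workers, and its output satisfies*

$$\mathbb E[G(w)-G^*]\le\tfrac16\big(G(0)-G^*\big)$$

*on every instance of Assumptions 1–2 with $M=M_V=0$. Then on some such instance,*

$$\mathbb E[J]\ge c_0\,\kappa^{\frac12+c_0\sqrt{\delta/\ln(2/\delta)}} .$$

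We build the instance from convex functions $F:\mathbb R^m\to\mathbb R$ with the following structure. Each coordinate $i$ has a *scale* $b_i>0$ and a *time* in $\{1,\dots,N+1\}$. It is either *hard* or *soft*, and hard coordinates have time at most $N$. A point $x$ is *at stage* $t\le N$ if

- $x_i\ge-b_i$ for every hard coordinate of time $t$, and
- $-b_i\le x_i\le0$ for every coordinate of time greater than $t$.

We call $F$ a *chain* of length $N$, drop $\Gamma$, slope $\sigma$ and leak $\vartheta$ if two properties hold.

**(C1)** $F(0)\le0$. There is a unit vector $v\ge0$ such that every subgradient $u$, at every point, satisfies $0\le u_i\le b_i$ and $\langle u,v\rangle\ge\sigma$.

**(C2)** If $x$ is at stage $t$, then $F(x)\ge-\Gamma$. Every $u\in\partial F(x)$ vanishes on the hard coordinates of time greater than $t$, and $\|u_{>t}\|\le\vartheta\|u\|$.

An oracle can conceal $u_{>t}$ within its permitted bias. A chain then forces about $N$ iterations at condition number about $\Gamma/\sigma^2$. The next two lemmas multiply $N$ by $T$ while multiplying $\Gamma/\sigma^2$ by at most $T^2/4$.

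**Lemma 3 (A Multiscale Chain).** *For all sufficiently small $\vartheta>0$, there is a chain of length $T$, drop $5T$, slope $9/\sqrt T$ and leak $\sqrt3\,\vartheta/2$, where $T\ge81$ and*

$$\log_2T\le C\sqrt{\ln(1/\vartheta)/\vartheta}.$$

**Lemma 4 (Composition).** *Let $\vartheta,T$ be as in Lemma 3. From a chain with parameters $(N,\Gamma,\sigma,\vartheta)$ one can construct a chain with parameters*

$$\left(NT,\ 5T\Gamma,\ \frac{9\sigma}{2\sqrt T},\ \vartheta\right).$$

**Remark 1 (The Relative Error Oracle).** Both theorems also hold for a fixed oracle with $\|g(w)-\nabla G(w)\|\le\delta\|\nabla G(w)\|$. Theorem 1 uses only inequality (12) below, which such an oracle satisfies with $\bar\delta=\delta/(1-\delta)$ and $M=0$. After rescaling, the oracle constructed for Theorem 2 has relative error at most $\delta$.

## V. Tolerable Bias and the Number of Preemptible Instances

Let $J^*(\kappa,\delta)$ be the infimum of the worst-case expected number of iterations for the task in Theorem 2. The infimum is over all algorithms and all numbers of workers that do not depend on the dimension.

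**Corollary 1 (Square-Root Law).** *For $\kappa\ge13$ and $0<\delta\le1/2$,*

$$c_0\,\kappa^{\frac12+c_0\sqrt{\delta/\ln(2/\delta)}}\le J^*(\kappa,\delta)\le C\kappa^{\frac12+C\sqrt\delta}.$$

*Hence $J^*=O(\sqrt\kappa)$ if $\delta=O(1/\ln^2\kappa)$, and only if $\delta=O(\ln\ln\kappa/\ln^2\kappa)$.*

We next return to sampling noise and to the independent preemptions considered in [1].

**Corollary 2 (Provisioning).** *Let $0<\delta\le\delta_0/2$ and $0<\epsilon\le(G(w_0)-G^*)/2$. Suppose each of $n$ workers is preempted independently with probability $q<1$ in each iteration. As in [1], periods without an active worker are not counted as iterations. If*

$$B=\left\lceil1+\frac{M_V}{\mu_G^2\delta^2}+\frac{CM}{c\mu_G^2\epsilon}\right\rceil,\qquad n\ge\frac{B\kappa^{C\delta^{1/4}}}{1-q},$$

*then expected error $\epsilon$ is reached in $O\big(\kappa^{1/2+C\sqrt\delta}\ln\frac{G(w_0)-G^*}{\epsilon}\big)$ expected iterations.*

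## VI. Discussion and Conclusion

Under the assumptions of [1], a small bias $\delta$ raises the optimal iteration exponent above $1/2$ by order $\sqrt\delta$, up to a factor $\sqrt{\ln(2/\delta)}$. The upper bound tolerates preemptions, and no number of additional workers overcomes the lower bound.

We have not closed the logarithmic gap. We also do not claim that the total gradient count is optimal, and for unbiased gradients [4] has a smaller noise term. Our constants are large and $\delta_0$ is very small, so the results describe scaling rather than a practical configuration. For large bias, our upper bound does not improve on (1).

## Appendix

We take $\delta_0$ small enough that

$$\lambda H\le\tfrac12,\qquad\lambda_H=\lambda,\qquad p\le\lambda/8,\qquad\tfrac12\le\xi\le\tfrac35 .$$

The definitions also give $\bar\delta^22^H\le\lambda/(32A)$.

Since $\sum_{i=1}^H\lambda_i\le2$ and each term is at most $3/8$, we have $\prod_{i=1}^H(1-\lambda_i)\ge1/16$. The ratio $\omega_i/\eta_i$ is constant for $i\ge H$. Moreover, $a_i/a_{i+1}\le11/6$ for all $i$, and $a_i/a_{i+1}=1+\lambda$ for $i\ge H$. Therefore

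$$\frac{2^{\min(i,H)}}{16}\le\frac{\omega_i}{\eta_i}\le2^{\min(i,H)},\qquad2a_{i+1}-a_i\ge(1-\xi_i)a_i .\tag{4}$$

### Proof of Lemma 2

Put $q_i=\eta_i/\Phi_i$. With $t_i=\frac12(\frac34)^i$,

$$q_j\le Qr^{-j}\prod_{i\ge1}\frac{1+t_i}{1-t_i}\le24Qr^{-j}.$$

Taking $Q=2/c$ gives the bound on the depth of an epoch.

Let $H'=\lceil\log_r(12\cdot2^H/\lambda)\rceil$. Since $\lambda H'\to0$ as $\lambda\to0$, we have $2^{H'}\le8\sqrt{2^H/\lambda}$ for small $\delta_0$. Thus

$$p2^{H'}\le\lambda/32,\qquad H'<H .$$

By (4), a side run at depth $i\ge H$ has parameter at most $2^Hq_i/(2\lambda)$. Since $q_k=q_ir^{-(k-i)}$, its depth is at most $k-i+H'<k$.

Let $\mathsf T(k)$ be the largest root-mean-square number of rounds among runs of depth at most $k$. The duration of a side run depends only on its own coins. The maximum of $m$ durations has root mean square at most $\sqrt m$ times their largest root mean square. The number of successful coins at depth $i\ge H$ has root mean square at most $2p2^i$, because $p2^i\ge1$. Minkowski's inequality now gives

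$$\mathsf T(k)\le2^k+\sum_{i=H}^{k-1}2p2^i\sum_{j=i}^{k-1}2^{(j-i)/2}\,\mathsf T(k-j+H').$$

Insert the inductive bound $\mathsf T(k')\le2(2+2\lambda)^{k'}$. The double sum is at most $(8p2^{H'}/\lambda)\cdot2(2+2\lambda)^k$. The first factor is at most $1/4$, which closes the induction.

A side run at depth $j$ is executed with probability at most $(j-H+1)p$. The corresponding bound $\mathsf W(k)$ on expected queries therefore satisfies

$$\mathsf W(k)\le2^k+\sum_{j=H}^{k-1}(j-H+1)\,p2^j\,\mathsf W(k-j+H').$$

Since $p2^{H'}\sum_{l\ge1}l(1+\sqrt\lambda)^{-l}\le1/16$, induction gives $\mathsf W(k)\le2(2+2\sqrt\lambda)^k$. ∎

### Proof of Lemma 1

We use induction on the depth, so the lemma applies conditionally to every side run. We work in the full execution, with each side run performed just before its coin is tossed.

Write $|X|^2=\mathbb E\|X\|^2$. Sums range over nodes $v$ of the current tree, whose root is $o$. The children of $v$ are $v1$ and $v2$. A parameter with subscript $v$ is evaluated at the depth of $v$.

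At a node with a side run, put $s_v=(1-\xi)\omega_v$. Let primes denote the side run's quantities, expressed for the original function and replies, and put

$$\psi_v=\Delta_v-(g'_v-\bar h_v).$$

At all other nodes, $s_v$, $\Delta_v$ and $\psi_v$ are zero. Define

$$\mathsf P=\sum_{v\ne o}\lambda_v\eta_v|\hat g_v|^2,\qquad\mathsf D=\sum_vs_v|\Delta_v|^2,\qquad\mathsf Z=\sum_vs_v|\psi_v|^2 .$$

By (4), $\eta_v\le40\cdot2^{-H}s_v$ at nodes with side runs. Hence

$$\frac1p\sum_v\eta_v|\Delta_v|^2\le\frac{\mathsf D}{2A}.\tag{5}$$

**Step 1: estimation noise.** Let $\tau_v=\hat g_v-h_v$ and $\rho_v=h_v-g_v$. These vanish at leaves, and

$$\tau_v=\bar\tau_v+(1-\xi_v)(\beta_v/p-1)\Delta_v,\qquad\rho_v=\xi_v\bar\rho_v+(1-\xi_v)\psi_v .$$

By induction, $\psi_v$ has mean zero given the history before its side run. Thus $\tau_v$ and $\rho_v$ are sums of martingale differences generated during node $v$. In particular, $\hat g_v-g_v$ has mean zero given the history before $v$. Orthogonality gives

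$$\eta_v|\tau_v|^2\le\sum_{j=1}^2(1-\lambda_{vj})\eta_{vj}|\tau_{vj}|^2+\frac{\eta_v}{4p}|\Delta_v|^2,$$

$$\omega_v|\rho_v|^2\le\frac12\sum_{j=1}^2\omega_{vj}|\rho_{vj}|^2+\frac12s_v|\psi_v|^2 .$$

Sum these over the tree, and recall that there are no side runs above depth $H$. We obtain

$$Q|\tau_o|^2+\sum_{v\ne o}\lambda_v\eta_v|\tau_v|^2\le\frac{\mathsf D}{8A},\tag{6}$$

$$\sum_v\omega_v|\rho_v|^2\le\mathsf Z,\qquad\sum_vs_v|\bar\rho_v|^2\le\frac{\mathsf Z}2,\qquad Q|\rho_o|^2\le2^{-H}\mathsf Z .\tag{7}$$

**Step 2: one node.** Define

$$\mathcal L_v=\mathbb E\left[\Phi_vf(x_v^+)-(\Phi_v-a_v)f(x_v)-a_v\ell_v(z_v)\right]+\eta_v|\hat g_v|^2 .$$

At a leaf with step $s=4\eta_v/\Phi_v\le1/L$, smoothness gives

$$f(x^+)\le f(w)-\tfrac s4\|g\|^2+s\|e\|^2 .$$

Also $f(w)=\ell(w)\le(1-\lambda_v)f(x)+\lambda_v\ell(z)$. Hence $\mathcal L_v\le4\eta_v|e_v|^2$.

At an internal node, let $a,\eta,\lambda'$ be the children's parameters, so that $\eta_v=4(1-\lambda')\eta$. Put $\tilde f=f-\bar\ell_v\ge0$. Add the definitions of $\mathcal L_{v1}$ and $\mathcal L_{v2}$, and use convexity at $x_v^+$. This gives

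$$\begin{aligned}\mathcal L_v\le{}&\mathcal L_{v1}+\mathcal L_{v2}-\mathbb E\left[(2a-a_v)\tilde f(x_v)+a_v(\ell_v-\bar\ell_v)(z_v)\right]\\&+\eta_v|\hat g_v|^2-\frac{\eta_v}2\mathbb E\langle u_{v2},\hat g_{v1}\rangle-\eta\sum_{j=1}^2|\hat g_{vj}|^2 .\end{aligned}\tag{8}$$

By Step 1, we may replace $u_{v2}$ by $\hat g_{v2}-e_{v2}$ in the inner product. Averaging over $\beta_v$ and using $p\le\lambda/8$ gives

$$|\hat g_v|^2\le(1+\lambda'/8)|\bar{\hat g}_v|^2+\frac{|\Delta_v|^2}{2p}.$$

Also,

$$\frac{\eta_v}2\mathbb E\langle e_{v2},\hat g_{v1}\rangle\le\frac{\lambda'\eta}2|\hat g_{v1}|^2+\frac{2\eta}{\lambda'}|e_{v2}|^2 .$$

The second line of (8) is therefore at most

$$-\frac{\lambda'\eta}4\sum_{j=1}^2|\hat g_{vj}|^2+\frac{2\eta}{\lambda'}|e_{v2}|^2+\frac{\eta_v}{2p}|\Delta_v|^2 .$$

Without a side run, the bracket in (8) is nonnegative and can be dropped. Otherwise, (4) shows that its negative is at most

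$$2a_v(1-\xi)\left[-\tfrac12\tilde f(x_v)-\tfrac12(\ell'_v-\bar\ell_v)(z_v)\right].$$

Regard the side run as a run on $\tilde f$. Its average tangent plane is $\ell'_v-\bar\ell_v$, and its average error is $e'_v-\bar e_v-\bar\rho_v$. Apply (3) and use $\tilde f\ge0$. The expectation of the last display is at most

$$s_v\left(A\,\mathbb E\mathcal V'_v+\tfrac A8|e'_v-\bar e_v-\bar\rho_v|^2-|\Delta_v|^2-A|\psi_v|^2\right).$$

Sum over the tree, using (5), (7) and $\lambda_v\le1/2$:

$$\begin{aligned}\mathcal L_o\le{}&A\sum_vs_v\mathbb E\mathcal V'_v+\frac A4\sum_vs_v|e'_v-\bar e_v|^2+4\sum_v\frac{\eta_v}{\lambda_v}|e_v|^2\\&-\frac{\mathsf P}4-\frac{3\mathsf D}4-\frac{7A}8\mathsf Z .\end{aligned}\tag{9}$$

**Step 3: the error terms.** Put

$$\mathsf B_e=\sum_{v\text{ internal}}\left(\frac{\xi_v\omega_v}4|e_{v1}-e_{v2}|^2+\xi_vs_v|e'_v-\bar e_v|^2\right),$$

and define $\mathsf B_g$ in the same way. The law of total variance gives

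$$Q\,\mathbb E\mathcal V_o=\sum_vs_v\mathbb E\mathcal V'_v+\mathsf B_e-\bar\delta^2\mathsf B_g\tag{10}$$

and

$$\mathsf N:=Q|e_o|^2+\mathsf B_e=\sum_{v\text{ leaf}}\omega_v|e_v|^2+\sum_vs_v|e'_v|^2 .$$

By Jensen's inequality, the sum of $\omega_v|e_v|^2$ over any one depth is at most $\mathsf N$. Its sum over all nodes with side runs is at most $10\mathsf N$, because $e_v=e'_v+\xi(\bar e_v-e'_v)$ implies

$$\omega_v|e_v|^2\le5\left(s_v|e'_v|^2+\xi s_v|e'_v-\bar e_v|^2\right).$$

By (4), $\eta_i/(\lambda_i\omega_i)\le32(2/3)^{\min(i,H)}$. Split the nodes into those above depth $H$, those with side runs, and leaves. Then

$$4\sum_v\frac{\eta_v}{\lambda_v}|e_v|^2\le128(3+10+1)\mathsf N\le\frac A8\mathsf N .$$

The second term on the right of (9) is at most $A\mathsf B_e/2$. Combining (9) and (10) yields

$$\mathcal L_o\le AQ\,\mathbb E\mathcal V_o+\frac{AQ}8|e_o|^2+A\bar\delta^2\mathsf B_g-\frac{\mathsf P}4-\frac{3\mathsf D}4-\frac{7A}8\mathsf Z .\tag{11}$$

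**Step 4: the reply terms.** We have

$$\mathsf B_g\le\sum_{v\ne o}\omega_v|g_v|^2+\sum_vs_v|g'_v-\bar g_v|^2 .$$

Substitute $g_v=\hat g_v-\tau_v-\rho_v$ and $g'_v-\bar g_v=\Delta_v-\psi_v+\bar\rho_v$. Equations (4), (6) and (7) give

$$\mathsf B_g\le\frac{8\cdot2^H}\lambda(\mathsf P+\mathsf D+\mathsf Z).$$

Thus $A\bar\delta^2\mathsf B_g\le(\mathsf P+\mathsf D+\mathsf Z)/4$. Finally, (6) and (7) give

$$AQ|\hat g_o-g_o|^2\le\frac{\mathsf D}4+\frac A8\mathsf Z .$$

The negative terms in (11) absorb both quantities. Since $\Phi_0=1$ and $a_0=1/2$, this proves (3). ∎

### Proof of Theorem 1

Let $g$ be the reply to one query at $w$. Put $u=\nabla G(w)$ and $m_B=\mu_G^2+M_V/B$. Independence and Assumption 2 give

$$\mathbb E\langle g,u\rangle\ge\|u\|^2,\qquad\mu^2\mathbb E\|g\|^2\le m_B\|u\|^2+M/B .$$

Condition (2) implies $1-\bar\delta^2\le\mu^2/m_B$. Expanding the square, we obtain

$$\mathbb E\left[\|g-u\|^2-\bar\delta^2\|g\|^2\right]\le\frac M{\mu_G^2B}.\tag{12}$$

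Now consider an epoch starting at $w$, and let $g,e,u$ denote the root's averages. Averaging (12) with the root's deterministic weights gives

$$\mathbb E\left[\mathcal V+\|e\|^2-\bar\delta^2\|g\|^2\right]\le\frac M{\mu_G^2B}.$$

We also have $\|\hat g\|^2+A\|\hat g-g\|^2\ge\frac34\|g\|^2$ and $A\bar\delta^2\le\frac14$. Since $\|u\|^2\le2\|g\|^2+2\|e\|^2$, Lemma 1 yields

$$\mathbb E\,G(x^+)\le\tfrac12G(w)+\mathbb E\left[\tfrac12\ell(w)-\tfrac Q4\|u\|^2\right]+\frac{AQM}{\mu_G^2B}.$$

Because $\ell(w)\le G^*+\langle u,w-w^*\rangle$, the bracket is at most $G^*/2+\|w-w^*\|^2/(4Q)$. With $Q=2/c$, strong convexity gives

$$\mathbb E[G(x^+)-G^*]\le\tfrac34\big(G(w)-G^*\big)+\frac{2AM}{c\mu_G^2B}.$$

Iterating proves the error bound.

Suppose a round requires $X$ worker gradients. By Jensen's inequality, $\min(y_j,X)$ has conditional mean at least $(\chi+1/X)^{-1}$. The sum of these increments is at most $2X$ when the round finishes. By optional stopping, the round takes at most $2+2\chi X$ expected iterations.

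It remains to sum over rounds and apply Lemma 2, using

$$\log_r(2+2\lambda)=\tfrac12+O(\lambda),\qquad\log_r(2+2\sqrt\lambda)=\tfrac12+O(\sqrt\lambda).\qquad∎$$

### Proof of Lemma 3

Let $K=\lceil C_1\sqrt{\ln(1/\vartheta)/\vartheta}\,\rceil$ and $\gamma=16/K$. Let $D$ be the least power of two that is at least $1600\gamma^2/\vartheta^2$. Put

$$W_k=D2^k\quad(1\le k\le K),\qquad T=W_K,\qquad b=\gamma(4+2\log_2D).$$

As $\vartheta\to0$, we have $b\to0$ and $b\gamma D\ln(1+K)=O(C_1^{-4})$. Fix a large universal $C_1$. For all sufficiently small $\vartheta$,

$$4b\gamma\big(6K+32D\ln(1+K)\big)\le1,\tag{13}$$

and $T$ satisfies the stated bounds.

**Construction.** For each $1\le k\le K$ and $1\le s\le2T$, introduce a window

$$I=I(k,s)=\{1\le r\le T:\ s-W_k\le r<s\}$$

with weight $\gamma_I=\gamma/W_k$. Windows with different indices are treated as distinct. For a probability vector $\pi\in\mathbb R^T$, define

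$$m_I=\sum_{r\in I}\pi_r,\qquad q_I=\frac{\sum_{r,r'\in I}\phi_k(r-r')\pi_r\pi_{r'}}{m_I+1/K},\qquad\phi_k(t)=\frac1{1+t^2/4^k}.$$

The kernel $\phi_k$ is positive definite, so $q_I$ is convex in $\pi$. Also $0\le q_I\le m_I\le1$.

Think of $m_I$ as a demand. An amount $\alpha_{I,r}\ge0$ is served at each time $r\in I$, and an amount $h_I$ is served at the deadline $s$. The totals are

$$\nu_r=\sum_{I\ni r}\gamma_I\alpha_{I,r},\qquad z_s=\sum_k\gamma_{I(k,s)}h_{I(k,s)} .$$

Impose the constraints

$$q_I\le h_I\le1,\qquad h_I+\sum_{r\in I}\alpha_{I,r}\ge m_I,\qquad\nu_r\le b .$$

They define a compact convex set of triples $(\pi,\alpha,h)$. Let $\Psi(x)$ be the maximum over this set of

$$\langle x,(\pi,\nu,z)\rangle-3\sum_rr\pi_r-2b\sum_I\gamma_I\Big[(W_k+1)h_I+\sum_{r\in I}(r-s+W_k+1)\alpha_{I,r}\Big].\tag{14}$$

The objective is linear in $(\pi,\alpha,h)$. Hence the subgradients of $\Psi$ are exactly the vectors $(\pi,\nu,z)$ at maximizers.

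The coordinates of $\pi_r$ and $\nu_r$ are hard and have time $r$, with scales $1$ and $b$ respectively. The coordinate of $z_s$ is soft, with time $\min(s,T+1)$ and scale $b$.

**Property (C1) and the drop.** Clearly $\Psi(0)\le0$, and $z_s\le\gamma\le b$. Each $r$ belongs to exactly $W_k$ windows of level $k$. Thus

$$\sum_r\nu_r+\sum_sz_s\ge\sum_I\gamma_Im_I=\gamma K=16 .$$

The uniform unit vector on these $3T$ coordinates gives slope $16/\sqrt{3T}\ge9/\sqrt T$.

Fix $x$ at stage $t$. For a window with $s>t$, increasing $h_I$ by one lowers (14) by at most

$$\gamma_I\big(2b(W_k+1)+b\big)\le4b\gamma .\tag{15}$$

Choose $\pi$ concentrated at $t$, with $\alpha=0$ and $h_I=m_I$. This gives $\Psi(x)\ge-1-3T-8b\gamma T\ge-5T$.

We prove the rest of (C2) in three steps, for an arbitrary maximizer.

**Step 1: $\pi$ vanishes after time $t$.** Suppose $\pi_{t'}>0$ for some $t'>t$. Move mass from $t'$ to $t'-1$ at unit rate, and let dots denote derivatives along this move. The terms of (14) involving $\pi$ increase at rate at least $2$.

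Every affected window has $s>t$. We restore feasibility by increasing $h_I$, up to its cap of one, by the absolute changes in $m_I$ and $q_I$.

At each level, two windows contain exactly one of $t'-1$ and $t'$. For each of them, $|\dot m_I|+|\dot q_I|\le3$. At most $W_k$ windows contain both times. For these, $\dot m_I=0$ and

$$|\dot q_I|\le2\sum_r\frac{\pi_r\,|\phi_k(t'-r)-\phi_k(t'-1-r)|}{\pi[r,t']+1/K}.$$

Here $\pi[r,t']$ is the mass between $r$ and $t'$, inclusive. We used that $m_I\ge\pi[r,t']$ whenever $r\in I$.

For real $y\neq0$,

$$\sum_k2^k|\phi_k'(y)|\le2\sum_k\min\{|y|2^{-k},\,2^k/|y|\}\le8 .$$

Comparison with an integral on each side of $t'$ gives

$$\sum_r\frac{\pi_r}{\pi[r,t']+1/K}\le2\ln(1+K).$$

Consequently,

$$\sum_I\big(|\dot m_I|+|\dot q_I|\big)\le6K+32D\ln(1+K).$$

By (13) and (15), the repair costs at rate at most $1$. The move improves (14), a contradiction.

**Step 2: if $s>t$, then $h_I=q_I$ and $\alpha_{I,r}=0$ for $r>t$.** For $r,r'\le t$ we have $|r-r'|\le\max(t-r,t-r')$. Step 1 therefore gives

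$$m_I-q_I\le\frac1K+2\sum_{r\in I}\pi_r\min\{1,(t-r)^2/4^k\}.$$

At level $k$, at most $W_k$ windows with $s>t$ carry mass, and that mass satisfies $t-r<W_k$. For fixed $r$, summing the minimum over levels with $t-r<W_k$ gives at most $\log_2D+4/3$. Hence

$$\sum_{I:s>t}\gamma_I(m_I-q_I)\le b .\tag{16}$$

For windows with $s>t$, put

$$d_I=\Big(m_I-q_I-\sum_{r<t}\alpha_{I,r}\Big)_+,\qquad R_I=h_I-q_I+\sum_{r>t}\alpha_{I,r}.$$

Feasibility gives $R_I\ge(d_I-\alpha_{I,t})_+$. If $t\notin I$, then $m_I=d_I=0$ and we read $\alpha_{I,t}$ as zero.

For these windows, set $h_I=q_I$ and delete all early service $\alpha_{I,r}$ with $r>t$. Replace $\alpha_{I,t}$ by a value in $[d_I,\max(d_I,\alpha_{I,t})]$, chosen so that the new $\nu_t$ equals $\max(\nu_t,\sum_I\gamma_Id_I)$. Such values exist by continuity, and (16) shows that the result is feasible.

The removed service was on coordinates where $x\le0$. Each added unit replaces a removed unit of the same window that cost at least $2b$ more. Every other unit counted in $R_I$ cost at least $2b$. Finally, $\nu_t$ does not decrease, it increases by at most $\sum_I\gamma_IR_I$, and its coordinate in $x$ is at least $-b$. Thus (14) increases by at least $b\sum_I\gamma_IR_I$, so every $R_I$ is zero.

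**Step 3: the leak.** Steps 1–2 show that the hard coordinates vanish after time $t$. Let $\Pi(l)$ be the sum of the $l$ largest entries of $\pi$. Partitioning each side of $r$ into intervals of length $2^k$ gives

$$q_I\le\max_r\sum_{r'}\phi_k(r-r')\pi_{r'}\le5\,\Pi(2^k).$$

Also $q_I=0$ if $s>t+W_k$. Put $p_k=2^{-k/2}\Pi(2^k)$. By Step 2,

$$\|z_{>t}\|^2\le\frac{25\gamma^2}D\sum_{k,l}2^{-|k-l|/2}p_kp_l\le\frac{150\gamma^2}D\sum_kp_k^2 .$$

Hardy's inequality, applied to the decreasing rearrangement of $\pi$, states that $\sum_{l\ge1}(\Pi(l)/l)^2\le4\|\pi\|^2$. Since $\Pi(l)/l$ is nonincreasing, it follows that $\sum_kp_k^2\le8\|\pi\|^2$. Therefore

$$\|z_{>t}\|^2\le\frac{1200\gamma^2}D\|\pi\|^2\le\frac34\vartheta^2\|\pi\|^2 .\qquad∎$$

### Proof of Lemma 4

Let $F$ be the given chain, let $\Psi$ be the chain of Lemma 3, and put $\sigma_1=9/\sqrt T\le1$. Replace each hard coordinate $i$ of $F$ by a block of variables $y_i$, and each soft coordinate by a scalar $y_i$. Define $F'(y)=5T\,F(x)$, where

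$$x_i=\frac{b_i}{5T}\Psi(y_i/b_i)\quad(i\text{ hard}),\qquad x_i=\frac{\sigma_1}{10T}y_i\quad(i\text{ soft}).$$

Both $F$ and $\Psi$ are coordinatewise nondecreasing, so $F'$ is convex and $F'(0)\le0$. By the subdifferential chain rule for a finite nondecreasing convex outer function, every subgradient of $F'$ has the form

$$u'_i=u_ig_i\quad(i\text{ hard}),\qquad u'_i=\sigma_1u_i/2\quad(i\text{ soft}),$$

with $u\in\partial F(x)$ and $g_i\in\partial\Psi(y_i/b_i)$.

Suppose $i$ has time $t$. If $i$ is hard, a coordinate of its block with time $s$ keeps its type, receives time $(t-1)T+s$, and has its scale multiplied by $b_i$. If $i$ is soft, it keeps its type and scale and receives time $(t-1)T+1$.

The coordinate bounds in (C1) follow. For the slope, replace each hard entry $v_i$ of the unit vector of $F$ by $v_i$ times the unit vector of $\Psi$. This gives slope $\sigma\sigma_1/2$.

Let $y$ be at stage $(t-1)T+s$, with $1\le s\le T$. Blocks of time $t$ are at stage $s$ after rescaling, so $x_i\ge-b_i$ for them. Later blocks are nonpositive and at stage $1$, so $-b_i\le x_i\le0$. The same bounds hold for later soft coordinates. Thus $x$ is at stage $t$.

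It follows that $F'(y)\ge-5T\Gamma$, and that $u'$ vanishes on later hard coordinates. The squared norm of $u'$ on all later coordinates is at most

$$\frac{\sigma_1^2}4\vartheta^2\|u\|^2+\frac34\vartheta^2\sum_{i\text{ hard}}u_i^2\|g_i\|^2 .$$

Since $\|g_i\|\ge\sigma_1$, this is at most $\vartheta^2\|u'\|^2$. ∎

### Proof of Theorem 2

**The chain.** Let $\vartheta$ be the smaller of $\delta/8$ and a universal constant for which Lemma 3 applies. Put

$$X=\sqrt{(\kappa-1)/12},\qquad l=\lfloor\log_{T/2}X\rfloor,\qquad N_0=\lfloor X/(T/2)^l\rfloor .$$

The function $\max_{t\le N_0}(x_t-2t)$, with hard coordinates of scale one, is a chain of length $N_0$, drop $3N_0$, slope $N_0^{-1/2}$ and leak zero. Apply Lemma 4 exactly $l$ times. We obtain a chain $F$ on some $\mathbb R^m$ with

$$\frac\Gamma{\sigma^2}\le3X^2=\frac{\kappa-1}4,\qquad N=N_0T^l\ge\frac14X^{1+1/\log_2T}.\tag{17}$$

**The objective.** By rescaling, take $c=1/(\kappa-1)$ and $L=1+c$. Let

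$$f(x)=\min_y\left\{F(y)+\tfrac12\|x-y\|^2\right\}.$$

This function is convex and $1$-smooth, and $u=\nabla f(x)$ belongs to $\partial F(x-u)$. Suppose $x$ vanishes at all times at least $t$, where $t\le N$. Then $x-u$ is at stage $t$, so

$$f(x)\ge-\Gamma,\qquad\|u_{>t}\|\le\vartheta\|u\| .\tag{18}$$

For a matrix $U\in\mathbb R^{d\times m}$ with orthonormal columns, set

$$G(w)=f(U^\top w)+\tfrac c2\|w\|^2 .$$

By (C1) and (17), $G(0)\le0$ and $G^*\le-\sigma^2/(2c)\le-2\Gamma$.

**The oracle.** Fix a small $\zeta>0$. Let $t=t(w)\ge1$ be the least integer such that $|(U^\top w)_i|\le\zeta\|w\|$ for all coordinates of time at least $t$. If $t>N$, return $\mu\nabla G(w)$.

Otherwise, obtain $\hat w$ from $w$ by removing its components along the columns of time at least $t$. With $u=\nabla f(U^\top\hat w)$, return

$$g(w)=\mu'\big(Uu_{\le t}+cw\big),\qquad\mu'=\mu_G(1-\delta^2/4).$$

We check Assumption 2. By strong convexity and (18),

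$$\|\nabla G(\hat w)\|^2\ge2c\big(G(\hat w)-G^*\big)\ge c^2\|\hat w\|^2 .$$

Thus $\|u\|\le2\|\nabla G(\hat w)\|$. The vector $Uu_{\le t}+c\hat w$ is an orthogonal projection of $\nabla G(\hat w)$, and the omitted part has norm at most $(\delta/4)\|\nabla G(\hat w)\|$. Since

$$\mu'<\mu_G,\qquad\mu'(1-\delta^2/16)>\mu,$$

its multiple by $\mu'$ satisfies both mean conditions at $\hat w$ with a strict margin.

Moreover, $\|w-\hat w\|\le\zeta\sqrt m\|w\|=O(\zeta)\|\nabla G(\hat w)\|$, uniformly in $w$, $U$ and $d$. For small $\zeta$, the oracle therefore satisfies Assumption 2 at $w$, with $M=M_V=0$.

By (C1), $f$ is Lipschitz. Whenever $t(w)\le N$, it follows for small $\zeta$ that

$$G(w)\ge-\Gamma-O(\zeta)\|w\|+\tfrac c2\|w\|^2\ge-\tfrac43\Gamma .$$

Hence

$$t(w)\le N\quad\Longrightarrow\quad G(w)-G^*\ge\tfrac13\big(G(0)-G^*\big).\tag{19}$$

**The algorithm.** Choose $U$ uniformly at random. In iteration $j$, consider a surrogate oracle that treats inner products with columns of time at least $j$ as zero. Its replies use only columns of time at most $j$.

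Against this oracle, the queries of iteration $j$ depend only on private randomness and on columns of time less than $j$. The same holds for an output made just before iteration $j$. Conditionally, each remaining column $U_i$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. For any such point $w$, Markov's inequality gives

$$\Pr\big[|\langle U_i,w\rangle|>\zeta\|w\|\big]\le\frac1{\zeta^2(d-m)} .$$

Take $d\ge m+10(n+1)Nm/\zeta^2$. With probability at least $0.9$, none of these events occurs for $j\le N$. In that case the surrogate and true oracles agree, and an output made after fewer than $N$ iterations satisfies (19).

By the assumed accuracy and Markov's inequality, the conclusion of (19) has probability at most $1/2$. Thus $\Pr[J\ge N]\ge0.4$, averaged over $U$. Some $U$ therefore has $\mathbb E[J]\ge0.4N$. Equation (17) and the bound on $\log_2T$ complete the proof. ∎

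### Proofs of Corollaries 1 and 2

The lower bound in Corollary 1 is Theorem 2. For $\delta\le\delta_0$, apply Theorem 1 with $B=1$, $\bar\delta=\delta$, $S=7$ and sufficiently many workers. For $\delta_0<\delta\le1/2$, use (1) and enlarge $C$ so that $C\sqrt{\delta_0}\ge1/2$.

If $\delta=O(1/\ln^2\kappa)$, the upper bound is $O(\sqrt\kappa)$. Conversely, $J^*=O(\sqrt\kappa)$ forces $\delta/\ln(2/\delta)=O(1/\ln^2\kappa)$, which gives the stated necessary condition.

For Corollary 2, let $y\sim\mathrm{Binomial}(n,1-q)$. Then

$$\mathbb E[1/y\mid y\ge1]\le2\,\mathbb E[1/(y+1)]\le\frac2{(n+1)(1-q)} .$$

Apply Theorem 1 with this value of $\chi$, with $\bar\delta=\sqrt2\,\delta$, and with $S=\lceil\log_{4/3}(2(G(w_0)-G^*)/\epsilon)\rceil$. ∎
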